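# Semi-Supervised Sparse Gaussian Classification with Poisoned Unlabeled Data: Provable Benefits of Secret Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data are rarely inspected, which makes them easy to poison. We study semi-supervised classification of a sparse high dimensional Gaussian mixture, where the labeled samples are clean but an adversary replaces some of the unlabeled ones. Does it matter whether the adversary can *read* the labeled samples? Statistically it hardly matters. Computationally it does, and we locate the threshold for every division of the labeled set into a public part and a secret part. Above the threshold, a polynomial time algorithm tolerates a constant fraction of poisoned samples. Below it, a polynomially small fraction defeats all low-degree polynomial estimators. Up to an explicit budget, one secret labeled sample is worth exactly two public ones. For every $\epsilon>0$ there are parameters at which, for sparsity $k$, $k^{1+\epsilon}$ unlabeled samples suffice if the labeled set is secret, while low-degree estimators need $k^{2-o(1)}$ if the same set is public. With only public labels, the threshold is the line that Azar and Nadler conjectured for clean data.

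## 1 Introduction

In semi-supervised learning (SSL), the two kinds of data seldom deserve the same trust. A small labeled set can be checked by hand. A large unlabeled set is typically gathered from open sources, and tampering with a small part of it can mislead practical SSL methods (Carlini, 2021). It is thus important to know which provable benefits of unlabeled data survive tampering.

One such benefit was established by Azar and Nadler (2024) for the model

$$
y\sim \mathrm{Unif}\{\pm1\},\qquad x\mid y\sim\mathcal N(y\mu,I_p), \tag{1}
$$

where $\mu$ has $k\asymp p^\alpha$ nonzero entries, equal to $\pm\sqrt{\lambda/k}$. They consider about $2\beta k\log p/\lambda$ labeled samples and $n\asymp k^\gamma$ unlabeled ones, with $1<\gamma<2$. The labeled samples alone are insufficient if $\beta<1-\alpha$. The unlabeled samples determine $\pm\mu$, but finding it is believed to be computationally hard (Fan et al., 2018; Löffler et al., 2022). Their algorithm, LSPCA, screens the variables with the labeled data and then applies PCA. It succeeds if $\beta>1-\gamma\alpha$. They proved a low-degree lower bound for $\beta<\frac12-\alpha$, and conjectured hardness for all $\beta<1-\gamma\alpha$. Their analysis assumes clean data.

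Robust sparse estimation has a computational barrier of its own. Standard polynomial time methods use order $k^2$ samples (Balakrishnan et al., 2017; Iakovidis and Pensia, 2026), and there is evidence that this is necessary (Diakonikolas et al., 2017; Brennan and Bresler, 2020). For sparse PCA, d'Orsi et al. (2020) gave evidence that entrywise perturbations shift the computational threshold. Charikar et al. (2017) introduced learning from an untrusted dataset together with a small verified one.

A separate line of work concerns what the adversary knows. Canonne et al. (2023) showed that an adversary who sees the sample makes mean testing statistically harder. Blanc and Valiant (2024) proved that such knowledge can always be offset by a polynomial increase in sample size. In SSL this remedy is of little use: with polynomially more labels, one would not need the unlabeled data.

In this work the adversary knows $\mu$, sees all unlabeled samples, and replaces a fraction $\eta$ of them. It cannot alter any labeled sample. Some labeled samples are *public*, such as those of a published benchmark. Others are *secret*, such as those collected after the unlabeled set was frozen. We ask how much a labeled sample loses by being public. We are not aware of previous work on this question.

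**Our Contributions.** Let $\beta_1$ and $\beta_2$ measure the numbers of public and secret labeled samples, on the scale of $\beta$ above. Define

$$
g=(\gamma-1)\alpha,\qquad \psi(\beta)=2\beta-\big(\sqrt\beta-\sqrt g\big)_+^2 .
$$

Our results place the computational threshold at

$$
\boxed{\ \beta_1+\psi(\beta_2)=1-\gamma\alpha\ } \tag{2}
$$

Note that $\psi(\beta)=2\beta$ for $\beta\le g$, and $\psi(\beta)>\beta$ for all $\beta>0$.

(i) We show that the threshold has no statistical counterpart. For any $\beta_1+\beta_2>0$, exhaustive search estimates $\mu$ with error $O(\eta\log(1/\eta))$. If $\beta_1+\beta_2<1-\alpha$, an error of order $\eta$ is unavoidable, even when all labels are secret (Proposition 2.1).

(ii) Below the threshold, we construct an attack that replaces a fraction $p^{-c}$ of the unlabeled samples and defeats all polynomial estimators of degree $p^c$ (Theorem 2.2). When all labels are public, we also give a reduction that applies to every polynomial time algorithm returning a linear classifier (Theorem 2.3).

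(iii) Above the threshold, we give a polynomial time algorithm with error $O(\eta\log(1/\eta))$ for every small constant $\eta$ (Theorem 3.1). It first commits to an upper bound on the unlabeled covariance matrix, and only then reads the secret samples.

Table 1 lists the cases in which all labeled samples are of one kind.

| Setting | Threshold value of $\beta$ |
|---|---|
| Labeled data only (previous work) | $1-\alpha$ |
| Poisoned SSL, unlimited time | $0$ |
| Poisoned SSL, efficient, public labels | $1-\gamma\alpha$ |
| Poisoned SSL, efficient, secret labels, $(3\gamma-2)\alpha\ge1$ | $(1-\gamma\alpha)/2$ |
| Poisoned SSL, efficient, secret labels, $(3\gamma-2)\alpha<1$ | $\big(\sqrt{1-(2-\gamma)\alpha}-\sqrt g\big)^2$ |

*Table 1: Thresholds for $1<\gamma<2$. In the last three rows, the lower bounds are in the low-degree sense.*

The effect on the number of unlabeled samples is polynomial. Take $\alpha\le\frac13$ and $\beta=1-2\alpha$. With public labels, the problem is below the threshold for every $\gamma<2$. With secret labels, it is above the threshold once

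$$
\gamma>1+\frac{\alpha}{4(1-2\alpha)} .
$$

As $\alpha\to0$, publishing the labeled set thus reopens the entire gap between $k$ and $k^2$.

These results also identify the setting in which the conjecture of Azar and Nadler is correct. On clean data every label counts as secret, so Theorem 3.1 crosses their line. For algorithms that must withstand an adversary who has read the labeled set, their line is the threshold.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, which for matrices means the Frobenius norm. The operator norm is $\|\cdot\|_{\rm op}$, and the largest absolute entry is $\|\cdot\|_{\max}$. The standard normal density and upper tail are $\varphi$ and $\Phi^c$. Vectors in $\mathbb R^T$, for $T\subset[p]$, are extended by zeros. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$. In upper bounds, this convergence is uniform over $\mu$ and over adversaries.

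## 2 Theoretical Results

This section specifies the model and presents contributions (i) and (ii). Proofs are deferred to the appendix.

Fix $\lambda>0$, $\alpha\in(0,\frac12)$, $\gamma\in(1,2)$, and $\beta_1,\beta_2\ge0$, not both zero. Let

$$
k\asymp p^\alpha,\qquad n\asymp k^\gamma,\qquad a=\sqrt{\lambda/k},\qquad L_\ell=\lfloor 2\beta_\ell k\log p/\lambda\rfloor\quad(\ell=1,2).
$$

Let $\mathcal M$ be the set of vectors in $\{0,\pm a\}^p$ with between $k/2$ and $2k$ nonzero entries. We write $S$ for the support of $\mu$, set $\theta=\mu/a$, and denote by $P_\mu$ the law of $x$ in (1).

The public set $\mathcal D_1$ and the secret set $\mathcal D_2$ contain $L_1$ and $L_2$ labeled samples from (1). The clean unlabeled samples are $x_1^\circ,\dots,x_n^\circ\sim P_\mu$. All samples are independent given $\mu$.

An *$\eta$-adversary* is any randomized map that sees $(\mu,\mathcal D_1,x_1^\circ,\dots,x_n^\circ)$ and returns $x_1,\dots,x_n$, with $x_i\ne x_i^\circ$ for at most $\eta n$ indices. It sees neither the features nor the labels in $\mathcal D_2$. The learner receives $\mathcal D_1$, $\mathcal D_2$, $x_1,\dots,x_n$ and the scalar parameters of the problem.

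Each labeled set is summarized by its vector of scores,

$$
z^{(\ell)}=\frac1{\sqrt{L_\ell}}\sum_{(x,y)\in\mathcal D_\ell}yx\ \sim\ \mathcal N(\tau_\ell\theta,I_p),\qquad \tau_\ell=a\sqrt{L_\ell}. \tag{3}
$$

Here $2\beta_\ell\log p-o(1)\le\tau_\ell^2\le2\beta_\ell\log p$. If $\beta_\ell=0$, we set $z^{(\ell)}=0$ and $\tau_\ell=0$.

### 2.1 Information Bounds

Without a limit on running time, secrecy affects the error by at most a factor $O(\log(1/\eta))$, in the range where the labeled data alone do not suffice.

**Proposition 2.1.** *There are $\eta_0,C>0$, depending only on $\lambda$, such that the following hold for every fixed $\eta\in(0,\eta_0]$.*

*(a) Some estimator satisfies $\|\hat\mu-\mu\|\le C\eta\log(1/\eta)$ w.h.p., for all $\mu\in\mathcal M$ and all $\eta$-adversaries.*

*(b) Suppose $\beta_1+\beta_2<1-\alpha$. For every estimator there are $\mu\in\mathcal M$ and an $\eta$-adversary, which reads no labeled sample, such that $\|\hat\mu-\mu\|\ge\eta/4$ w.h.p.*

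### 2.2 Computational Lower Bounds

Let the entries of $\theta$ be independent, equal to each of $\pm1$ with probability $k/(2p)$, and zero otherwise. Then $\mu=a\theta\in\mathcal M$ w.h.p.

**The attack.** By chance, a few support coordinates have public scores well above the typical value $\tau_1$. The adversary switches them off. For a small constant $\epsilon>0$, it forms

$$
\theta_j'=\theta_j\,\mathbf 1\{\theta_jz_j^{(1)}\le t_*\},\qquad t_*=\tau_1+\epsilon\sqrt{2\log p},\qquad \mu'=a\theta'. \tag{4}
$$

Since $\mathbb E\|\mu-\mu'\|^2\le\lambda p^{-\epsilon^2}$, few replacements are needed to turn a sample from $P_\mu$ into a sample from $P_{\mu'}$.

We measure the effect of the attack in the low-degree estimation framework of Schramm and Wein (2022). The degree restriction applies only to the unlabeled data and the test point.

**Theorem 2.2.** *Suppose $\beta_1+\psi(\beta_2)<1-\gamma\alpha$. There are $\epsilon,c>0$ and a $p^{-c}$-adversary with the following properties. Given $(\mu,\mathcal D_1,\mathcal D_2)$, let $(x_i',y_i)$, $0\le i\le n$, be independent samples from (1) with mean $\mu'$.*

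*(a) Under a suitable coupling, w.h.p. the poisoned data equal $(x_1',\dots,x_n')$ and a clean test sample equals $(x_0',y_0)$.*

*(b) Let $U$ be any of $\mu$, $\mu\mu^\top$ and $y_0$. Let $f$ have the same shape as $U$, with entries that are polynomials of degree at most $p^c$ in $(x_0',\dots,x_n')$. Their coefficients may be arbitrary measurable functions of $(\mathcal D_1,\mathcal D_2)$. Then, uniformly over square integrable $f$ of this form,*

$$
\mathbb E\langle f,U\rangle\le o(1)\,\big(\mathbb E\|f\|^2\big)^{1/2}.
$$

Part (a) says that any algorithm behaves in the same way on the poisoned data and on the samples $x_i'$. Part (b) says that, on these samples, low-degree polynomials have vanishing correlation with the mean, with the mean up to sign, and with the label of a new point.

**The attack leaves no outliers.** The poisoned set is w.h.p. an ordinary sample from another sparse mixture. The Bayes classifier of that mixture is nearly optimal for the true one. The damage is therefore purely computational.

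**Secret labels.** If $\beta_1=0$, then $\mu'=\mu$ and the bound holds for clean data. Together with Theorem 3.1, this shows that when all labels are secret, a small constant fraction of poison does not move the threshold.

**Public labels and general algorithms.** For $\beta_2=0$ we can go beyond polynomial estimators. Consider the following testing problem, which involves neither labels nor an adversary. One observes $2n$ samples in $\mathbb R^d$, drawn from

$$
\mathbb Q:\ \mathcal N(0,I_d)\qquad\text{or}\qquad\mathbb P:\ P_{\mu^*},\quad \mu^*=a(b-\varrho\mathbf 1). \tag{5}
$$

Here $\varrho=2k/d$, and $b$ is drawn once, with independent $\mathrm{Bernoulli}(\varrho)$ entries. Let $\|\mathcal L^{\le D}\|$ be the maximum of $\mathbb E_{\mathbb P}f/(\mathbb E_{\mathbb Q}f^2)^{1/2}$ over polynomials of degree at most $D$.

**Theorem 2.3.** *Let $\beta_2=0$ and $\beta_1<1-\gamma\alpha$. Let $d=\lfloor p^\phi\rfloor$, where $\gamma\alpha<\phi<1-\beta_1$. There is $c>0$ such that:*

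*(a) Problem (5) satisfies $\|\mathcal L^{\le D}\|=1+o(1)$ for $D\le p^c$.*

*(b) Suppose a polynomial time algorithm returns w.h.p. a classifier $\operatorname{sign}\langle\hat u,x\rangle$ with error at most $\frac12-c'$, for some constant $c'>0$, all $\mu\in\mathcal M$ and all $p^{-c}$-adversaries. Then a randomized polynomial time test solves (5) with both error probabilities tending to zero.*

In view of (a), the low-degree conjecture (Kunisky et al., 2022) predicts that the test in (b) does not exist. Azar and Nadler rely on the same conjecture. Some of its general formulations are false (Buhai et al., 2025); we need its prediction only for problem (5). Under this prediction, their whole conjectured region is hard for algorithms that tolerate poisoning with public labels.

## 3 Semi-Supervised Learning Scheme

We now describe an algorithm that succeeds everywhere above the threshold (2). We call it LSCR, for Label Screening, Commit and Reveal.

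**Preliminaries.** A reweighting of the unlabeled data is a vector in

$$
\Omega=\Big\{\omega\in[0,1]^n:\ \sum_i(1-\omega_i)\le\eta n\Big\},\qquad\text{with}\qquad \Sigma_\omega=\frac1n\sum_i\omega_ix_ix_i^\top .
$$

Robust sparse estimators usually search for weights that control the variance in every sparse direction. Certifying this control is what costs $k^2$ samples. We need it only in the directions in which our estimate could be wrong.

Suppose that $\Sigma_\omega\preceq I+A$, where $A$ has small entries and was chosen without access to $\mathcal D_2$. From $\mathcal D_2$ we form an unbiased estimate $w$ of $\mu$. It may be almost orthogonal to $\mu$. Still, its errors are independent of $A$, so they average out in the product $Aw$, which is entrywise close to $A\mu$.

Any $v$ with a suitably bounded $\ell_1$ norm and $Av\approx Aw$ then satisfies $(v-\mu)^\top A(v-\mu)\approx0$. Hence the weighted data have no excess variance in the direction $v-\mu$. This has two consequences. First, $v-\mu$ is nearly orthogonal to $\mu$. Second, the poisoned samples have little influence along $v-\mu$.

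The idea of estimating a matrix-vector product and then solving a linear program goes back to Arora et al. (1995). It was used with noisy predictions for Max-Cut by Cohen-Addad et al. (2024) and Ghoshal et al. (2025). The resulting constraint has the form of the Dantzig selector (Candès and Tao, 2007). Our addition is to apply it to a semidefinite upper bound on the covariance, which makes it a certificate against outliers.

### 3.1 The LSCR Scheme

Step I is the screening step of LSPCA, with a threshold in place of a fixed list size. If it leaves $o(n)$ variables, the secret labels are not needed, and a robust form of PCA finishes the task. Semidefinite reweighting for PCA in this regime was studied by Jambulapati et al. (2020).

Otherwise $\beta_1\le1-\gamma\alpha<\beta_1+\psi(\beta_2)$. Since $(\sqrt{\beta_2}+\kappa)^2-2\kappa^2=2\beta_2-(\sqrt{\beta_2}-\kappa)^2$, we may fix $\kappa\in(0,\sqrt g)$ such that

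$$
\beta_1+(\sqrt{\beta_2}+\kappa)^2-2\kappa^2>1-\gamma\alpha . \tag{6}
$$

Set $t=\tau_2+\kappa\sqrt{2\log p}$ and $q=\Phi^c(t-\tau_2)-\Phi^c(t+\tau_2)$. As in higher criticism (Donoho and Jin, 2004), the cutoff $t$ exceeds the typical score of a support coordinate. Finally, define the rounding map $R(v)_j=\operatorname{sign}(v_j)\mathbf 1\{|v_j|>a/2\}$.

---

**Algorithm 1: LSCR**

**Step I: Screen.** Let $T=\{j:|z_j^{(1)}|\ge\tau_1-(\log p)^{1/4}\}$. Restrict all vectors to $T$.

If $\beta_1>1-\gamma\alpha$, finish as follows.

- Minimize $\operatorname{tr}M$ over $M\succeq0$ and $\omega\in\Omega$, subject to $\Sigma_\omega\preceq(1+\eta)I+M$.
- Let $v$ be a leading eigenvector of $M$, with $\|v\|^2=\|M\|_{\rm op}$.
- Return $\hat\mu\in\{\pm v\}$ such that $\langle R(\hat\mu),\operatorname{sign}z^{(1)}\rangle\ge0$.

**Step II: Commit.** Without reading $\mathcal D_2$, find $\omega\in\Omega$ and a symmetric matrix $A$ with

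$$
\Sigma_\omega\preceq I+A,\qquad\|A\|_{\max}\le\frac{\log p}{\sqrt n}. \tag{7}
$$

**Step III: Reveal.** For $j\in T$, let $w_j=\frac aq\operatorname{sign}(z_j^{(2)})\mathbf 1\{|z_j^{(2)}|\ge t\}$. Let $v_0$ be the point of smallest Euclidean norm in

$$
K=\Big\{v\in\mathbb R^T:\ \|v\|_\infty\le a,\ \ \|v\|_1\le2ak,\ \ \|A(v-w)\|_\infty\le\frac1{\sqrt k\log p}\Big\}.
$$

**Step IV: Refine.** Obtain $\omega'$ from $\omega$ by zeroing the weights of the $\lceil2\eta n\rceil$ samples with the largest $|\langle x_i,v_0\rangle|$. Return the Euclidean projection $\hat\mu$ onto $K$ of

$$
m=(\Sigma_{\omega'}-I)v_0/\|v_0\|^2 .
$$

---

If a step is infeasible or undefined, the output is arbitrary. The algorithm solves one semidefinite program and at most two convex quadratic programs, so it runs in polynomial time. As usual, we suppress numerical precision.

### 3.2 Estimation and Classification Guarantees for LSCR

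Let $\mathcal E(v)$ be the error probability of the classifier $\operatorname{sign}\langle v,x\rangle$ on a clean sample, minus the Bayes error.

**Theorem 3.1.** *There are $\eta_0,C>0$, depending only on $\lambda$, with the following property. Suppose $\beta_1+\psi(\beta_2)>1-\gamma\alpha$, and fix $\eta\in(0,\eta_0]$. For all $\mu\in\mathcal M$ and all $\eta$-adversaries, the output of Algorithm 1 satisfies, w.h.p.,*

$$
\|\hat\mu-\mu\|\le C\eta\log\tfrac1\eta,\qquad \mathcal E(\hat\mu)\le C\eta^2\log^2\tfrac1\eta,\qquad\frac{|\hat S\,\triangle\,S|}{k}\le C\eta^2\log^2\tfrac1\eta,
$$

*where $\hat S$ is the support of $R(\hat\mu)$.*

For $\beta_1+\beta_2<1-\alpha$, Proposition 2.1(b) shows that the estimation error is optimal up to the factor $\log(1/\eta)$. If the poisoned fraction tends to zero, letting the input $\eta$ tend to zero slowly gives vanishing excess risk.

## 4 Summary and Discussion

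We determined how the computational benefit of untrusted unlabeled data depends on who has seen the labeled data. Everything that an efficient method gains beyond screening comes from a vanishing fraction of the support, whose scores happen to be large. An adversary who can identify these coordinates can cheaply remove them from the unlabeled data. An adversary who cannot is unable to move the threshold, even with a small constant fraction of the samples.

Our results are asymptotic, and assume symmetric means whose nonzero entries have a common known magnitude. The hardness results concern low-degree estimators, or are conditional on the hardness of (5).

Two questions remain. Theorem 2.2 covers poisoned fractions down to $p^{-c}$ for a small $c$. How does the threshold approach its clean value for smaller fractions? Also, LSCR is told which labeled samples are public. Can the threshold (2) be attained when an unknown subset has leaked?

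## References

- S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*, 1995.
- E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335, 2024.
- S. Balakrishnan, S. Du, J. Li and A. Singh. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.
- G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.
- E. Candès and T. Tao. The Dantzig selector. *Annals of Statistics*, 2007.
- C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing. *FOCS*, 2023.
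- N. Carlini. Poisoning the unlabeled dataset of semi-supervised learning. *USENIX Security*, 2021.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.
- V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee and D. Panigrahi. Max-Cut with ε-accurate predictions. arXiv:2402.18263, 2024.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.
- T. d'Orsi, P. Kothari, G. Novikov and D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. *FOCS*, 2020.
- B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
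- J. Fan, H. Liu, Z. Wang and Z. Yang. Curse of heterogeneity: computational barriers in sparse mixture models and phase retrieval. Preprint, 2018.
- S. Ghoshal, K. Makarychev and Y. Makarychev. Constraint satisfaction problems with advice. *SODA*, 2025.
- G. Iakovidis and A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701, 2026.
- A. Jambulapati, J. Li and K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.
- D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *Mathematical Analysis, its Applications and Computation*, 2022.
- M. Löffler, A. Wein and A. Bandeira. Computationally efficient sparse clustering. *Information and Inference*, 2022.
- T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.
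- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Auxiliary Lemmas

Let $B=\{i:x_i\ne x_i^\circ\}$, and define

$$
\Sigma=I+\mu\mu^\top,\qquad\Sigma^\circ=\frac1n\sum_ix_i^\circ x_i^{\circ\top},\qquad\Sigma_\omega^B=\frac1n\sum_{i\in B}\omega_ix_ix_i^\top .
$$

Let $s=\lceil k\log p\rceil$ and $\|u\|_*=\|u\|+\|u\|_1/\sqrt s$. If $\|u\|_1=O(\sqrt k)$, then $\|u\|_*=\|u\|+o(1)$. If $u$ is $4k$-sparse, then $\|u\|_*=(1+o(1))\|u\|$.

The first lemma collects stability properties of a kind that is standard in robust statistics.

**Lemma A.1.** *There is $C_0=C_0(\lambda)\ge1$ such that, for $\mu\in\mathcal M$, fixed $\eta\in(0,\frac1{10}]$ and $\zeta=C_0\eta\log(1/\eta)$, the following hold w.h.p., simultaneously for all $u,u'\in\mathbb R^p$.*

*(a) $\|\Sigma^\circ-I\|_{\max}\le\log p/\sqrt n$.*

*(b) $|u^\top(\Sigma^\circ-\Sigma)u'|\le o(1)\|u\|_*\|u'\|_*$.*

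*(c) $\frac1n\sum_ih_i\langle x_i^\circ,u\rangle^2\le\frac\zeta2\|u\|_*^2$ for all $h\in[0,1]^n$ with $\sum_ih_i\le5\eta n$.*

*(d) $|u^\top(\Sigma_\omega-\Sigma_\omega^B-\Sigma)u'|\le\zeta\|u\|_*\|u'\|_*$ for all $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le4\eta n$.*

*If $T$ is a fixed set of size $o(n)$, then w.h.p. (b)–(d) hold on $\mathbb R^T$ with $\|\cdot\|$ in place of $\|\cdot\|_*$.*

*Proof.* We use two standard bounds (Vershynin, 2018, Chapters 4 and 7), each of which fails with probability at most $2e^{-r}$. For a fixed $Q\subset[p]$,

$$
\|(\Sigma^\circ-\Sigma)_{Q\times Q}\|_{\rm op}\le C(\lambda)\Big(\sqrt{\tfrac{|Q|+r}n}+\tfrac{|Q|+r}n\Big). \tag{8}
$$

An $N_1\times N_2$ standard Gaussian matrix has operator norm at most $\sqrt{N_1}+\sqrt{N_2}+\sqrt{2r}$.

Apply (8) to all pairs $Q$, with $r=3\log p$. Since $\|\Sigma-I\|_{\max}\le\lambda/k=o(n^{-1/2})$, this gives (a). Next apply it to all $Q$ of size $2s$, with $r=3s\log p=o(n)$. This gives (b) for $s$-sparse vectors, with Euclidean norms.

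Apply the second bound to all submatrices of the noise with $\lceil5\eta n\rceil$ rows and $s$ columns. The logarithm of their number is $O(n\eta\log(1/\eta)+s\log p)$. Thus w.h.p. all their squared operator norms are $O(n\eta\log(1/\eta))$. The corresponding signal submatrices have squared norm at most $2\lambda\lceil5\eta n\rceil$. The sum in (c) is at most the sum of the $\lceil5\eta n\rceil$ largest terms $\langle x_i^\circ,u\rangle^2$. This proves (c) for $s$-sparse vectors, with Euclidean norms.

For general $u$, sort its entries by magnitude and cut it into consecutive blocks $u_0,u_1,\dots$ of $s$ entries. Then $\|u_{l+1}\|\le\|u_l\|_1/\sqrt s$, so $\sum_l\|u_l\|\le\|u\|_*$. Bilinearity extends (b), and the triangle inequality extends (c).

For (d), let $h_i=1-\omega_i\mathbf 1\{i\notin B\}$. Then $\sum_ih_i\le5\eta n$ and

$$
\Sigma_\omega-\Sigma_\omega^B=\Sigma^\circ-\frac1n\sum_ih_ix_i^\circ x_i^{\circ\top}.
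$$

Now use (b), (c) and Cauchy–Schwarz. For a fixed $T$, repeat the argument with the single column set $T$, taking $r=\sqrt n$ in (8). ∎

From now on, $\eta_0\le\frac1{10}$ is chosen so that $\eta\le\zeta\le\lambda/256$ for all $\eta\le\eta_0$.

**Lemma A.2.** *Let $\nu\ne0$ and $M\succeq0$ satisfy $\operatorname{tr}M\le\|\nu\|^2$ and $\nu\nu^\top\preceq M+\delta I$. Let $v$ be a leading eigenvector of $M$, scaled so that $\|v\|^2=\|M\|_{\rm op}$. Then $\min_\pm\|\pm v-\nu\|\le4\delta/\|\nu\|$.*

*Proof.* By scaling, assume $\|\nu\|=1$. Then $1-\delta\le\|v\|^2\le1$, so $M-vv^\top\succeq0$ has trace at most $\delta$. Hence $H=\nu\nu^\top-vv^\top\preceq2\delta I$. This matrix has at most one positive eigenvalue and nonnegative trace, so $\|H\|_{\rm op}\le2\delta$.

Choose the sign of $v$ so that $c=\langle v,\nu\rangle\in[0,1]$. Then $\|\nu-cv\|=\|H\nu\|\le2\delta$, and $1-c\le1-c^2=\nu^\top H\nu\le2\delta$. The triangle inequality completes the proof. ∎

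**Lemma A.3.** *Let $\mu\in\mathcal M$.*

*(a) For every $v\ne0$, we have $\mathcal E(v)\le\|v-\mu\|^2/\|\mu\|$ and $\|R(v)-\theta\|_1\le4\|v-\mu\|^2/a^2$.*

*(b) If $\beta_\ell>0$, then w.h.p. every $v$ with $\|v-\mu\|\le\sqrt\lambda/4$ satisfies $\langle R(v),\operatorname{sign}z^{(\ell)}\rangle>0$.*

*Proof.* (a) Let $\bar v,\bar\mu$ be the normalized vectors, so that $\|\bar v-\bar\mu\|\le2\|v-\mu\|/\|\mu\|$. Since $\varphi\le\frac12$,

$$
\mathcal E(v)=\Phi^c(\langle\bar v,\mu\rangle)-\Phi^c(\|\mu\|)\le\tfrac14\|\mu\|\,\|\bar v-\bar\mu\|^2\le\|v-\mu\|^2/\|\mu\| .
$$

Next, $R(v)_j$ is a nearest point to $v_j/a$ in $\{0,\pm1\}$. Thus $|R(v)_j-\theta_j|\le2|v_j-\mu_j|/a$. The left side is an integer, so it is at most its square.

(b) Since $\tau_\ell\to\infty$, w.h.p. $\langle\theta,\operatorname{sign}z^{(\ell)}\rangle=(1-o(1))|S|>k/3$. By (a), replacing $\theta$ with $R(v)$ changes this quantity by at most $k/4$. ∎

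Since $R$ is odd, part (b) selects the correct sign of any estimate that is accurate up to sign. This holds even if the estimate depends on $z^{(\ell)}$.

**Lemma A.4.** *Let $\tau^2\le2\beta\log p$, $\Lambda_\tau(z)=e^{-\tau^2/2}\cosh(\tau z)$ and $Z\sim\mathcal N(\pm\tau,1)$. For $h>0$ and $r\in(0,1]$,*

$$
\mathbb E\min\{1,h\Lambda_\tau(Z)\}\le h^r\,p^{\,r(1+r)\beta}.
$$

*Proof.* Use $\min\{1,x\}\le x^r$. The function $\Lambda_\tau$ is even, and is the likelihood ratio of $\frac12\mathcal N(\tau,1)+\frac12\mathcal N(-\tau,1)$ to $\mathcal N(0,1)$. For standard normal $\xi$, convexity therefore gives

$$
\mathbb E\Lambda_\tau(Z)^r=\mathbb E\Lambda_\tau(\xi)^{1+r}\le\mathbb E e^{(1+r)(\tau\xi-\tau^2/2)}=e^{r(1+r)\tau^2/2}.\qquad∎
$$

The next lemma is a one-sided version of a familiar construction for Huber contamination (see Chen et al., 2018).

**Lemma A.5.** *Let $h=\eta/2\le\frac12$ and $\|\mu-\tilde\mu\|\le h^2$. An $\eta$-adversary who knows $\tilde\mu$ can produce data whose law is within total variation distance $ne^{-1/(8h^2)}+e^{-hn/3}$ of $P_{\tilde\mu}^{\otimes n}$.*

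*Proof.* Identify laws with their densities, and let $F=P_{\tilde\mu}-(1-h)P_\mu$. If $\int F_-=\xi$, then $\int F_+=h+\xi$. Replace each sample independently, with probability $h$, by a draw from $F_+/(h+\xi)$. The resulting density differs from $P_{\tilde\mu}$ by $F_--\xi F_+/(h+\xi)$. Its total variation distance from $P_{\tilde\mu}$ is thus $\xi$.

Let $\delta=\|\mu-\tilde\mu\|$. By convexity of the positive part, we may bound $\xi$ separately for each label. Given the label, the log likelihood ratio of the two Gaussians is distributed as $\mathcal N(\delta^2/2,\delta^2)$. Since $-\log(1-h)\ge h$,

$$
\xi\le\Pr\big(\mathcal N(\delta^2/2,\delta^2)>h\big)\le e^{-1/(8h^2)}.
$$

If more than $2hn$ samples are selected for replacement, the adversary does nothing. By Chernoff's bound, this has probability at most $e^{-hn/3}$. ∎

**Lemma A.6** (Schramm and Wein, 2022, Theorem 2.2 and its cumulant interpretation). *Let $(X,U)\in\mathbb R^N\times\mathbb R$ be bounded, and let $Y=X+Z$, with $Z\sim\mathcal N(0,I_N)$ independent of $(X,U)$. Then*

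$$
\mathrm{Corr}_D(U)^2:=\sup_{\deg f\le D}\frac{(\mathbb E[f(Y)U])^2}{\mathbb E f(Y)^2}\le\sum_{G\in\mathbb N^N,\ |G|\le D}\frac{\operatorname{cum}(G)^2}{G!},
$$

*where $\operatorname{cum}(G)$ is the joint cumulant of $U$ and of $G_i$ copies of each $X_i$.*

The lemma is usually stated for $U$ a function of $X$. Replacing $U$ by $\mathbb E[U\mid X]$ changes neither side.

## Appendix B. Proofs of Results in Section 2

### B.1 Proof of Proposition 2.1

(a) Choose $v\in\mathcal M$ of smallest norm for which some $\omega\in\Omega$ satisfies

$$
u^\top\Sigma_\omega u\le(1+\eta)\|u\|^2+\langle u,v\rangle^2\qquad\text{for all $4k$-sparse }u .
$$

By Lemma A.1(b), $v=\mu$ is feasible with $\omega=\mathbf 1_{B^c}$. Hence $\|v\|\le\|\mu\|$.

Restrict to the union of the supports of $v$ and $\mu$, which has size at most $4k$. There, Lemma A.1(d) and $\Sigma_\omega^B\succeq0$ give $\Sigma_\omega\succeq\Sigma-2\zeta I$. Consequently $\mu\mu^\top\preceq vv^\top+3\zeta I$. By Lemma A.2, one of $\pm v$ is within $12\zeta/\|\mu\|\le17\zeta/\sqrt\lambda<\sqrt\lambda/4$ of $\mu$. Lemma A.3(b) identifies which one.

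(b) Fix $\mu_0\in\mathcal M$ with exactly $k$ nonzero entries. Let $\nu$ vanish on its support. Let the other entries of $\nu$ be independent and symmetric in $\{0,\pm a\}$, nonzero with probability $\rho=\eta^2k/(4\lambda p)$. Then $\|\nu\|\to\eta/2$ in probability, and $\mu=\mu_0+\nu\in\mathcal M$ w.h.p.

The total variation distance between $P_\mu$ and $P_{\mu_0}$ is at most $\|\nu\|/2$. Applying a maximal coupling to each sample thus produces a sample from $P_{\mu_0}$, w.h.p. with at most $\eta n$ replacements. Up to an event of vanishing probability, we may therefore assume that the unlabeled data are independent of $(\nu,\mathcal D_1,\mathcal D_2)$.

Pool the labeled sets into one score vector $z$, with $\tau^2\le2\beta\log p$ and $\beta=\beta_1+\beta_2$. Given the data, the entries of $\nu$ are independent, and nonzero with probabilities $\pi_j\le\min\{1,2\rho\Lambda_\tau(z_j)\}$. Since $\mathbb E\pi_j^2=\mathbb E[\pi_j\mathbf 1\{\nu_j\ne0\}]$, Lemma A.4 gives

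$$
\mathbb E\sum_j\pi_j^2\le p\rho\,(2\rho)^rp^{\,r(1+r)\beta}=o(k),
$$

provided $r>0$ is so small that $(1+r)\beta<1-\alpha$.

For a unit vector $u$ computed from the data, separating the conditional mean and variance yields

$$
\mathbb E\langle u,\nu\rangle^2\le a^2\,\mathbb E\sum_j\pi_j^2+a^2\to0 .
$$

Take $u$ parallel to $\hat\mu-\mu_0$. Then $\|\hat\mu-\mu\|^2\ge\|\nu\|^2-\langle u,\nu\rangle^2\ge\eta^2/16$ w.h.p. Averaging over $\nu$ gives a deterministic $\mu\in\mathcal M$ with this property. ∎

### B.2 Proof of Theorem 2.2

We first bound the low-degree correlation under a general product prior. The proof follows the graph counting method of Schramm and Wein (2022); see Even et al. (2025) for its use in sparse clustering.

**Lemma B.1.** *Let $\theta_j'\in\{0,\pm1\}$ be independent, with $\Pr(\theta_j'\ne0)=\pi_j$. Let $y_0,\dots,y_n$ be independent uniform signs, independent of $\theta'$. Observe the matrix $(ay_i\theta_j')_{ij}$ in standard Gaussian noise. Suppose that $n\ge k$, and that*

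$$
\max\Big\{1,\sum_j\pi_j^2\Big\}\le W:=\frac{\delta k^2}n,\qquad\delta\le1,\qquad\varepsilon_D:=384\lambda D^6\sqrt\delta\le\frac12 .
$$

*Then, for $j\ne l$,*

$$
\mathrm{Corr}_D(\theta_j')^2\le2\pi_j^2,\qquad\mathrm{Corr}_D(\theta_j'\theta_l')^2\le2\pi_j^2\pi_l^2,\qquad\mathrm{Corr}_D(y_0)^2\le2\varepsilon_D .
$$

*Proof.* View the index $G$ in Lemma A.6 as a bipartite multigraph between rows and columns. Call the vertices appearing in the target *roots*. Let $\Pi$ be the product of $\pi_j^2$ over the root columns, with $\Pi=1$ for the target $y_0$. The empty graph contributes at most $\Pi$ for the first two targets, and zero for $y_0$.

Let $G$ have $e\ge1$ edges, $m_1$ non-root rows and $m_2$ non-root columns. Its cumulant vanishes in two cases.

- Some component contains no root. Then the variables split into two independent groups.
- Some non-root row $i$ has odd degree. Then replacing $y_i$ by $-y_i$ preserves the joint law and negates the cumulant.

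Every contributing graph therefore satisfies

$$
m_1+m_2\le e,\qquad2m_1\le e . \tag{9}
$$

The cumulant is a sum over partitions of $e+1$ variables. A partition with $b$ blocks contributes $\pm(b-1)!$ times the product of the expectations of its blocks. Each column, including each root column, occurs in at least one block. The product is thus at most $a^e\prod_j\pi_j$ in absolute value, where $j$ runs over these columns. The sum of the factorials is at most the number of ordered partitions, which is at most $(e+1)^{e+1}\le(2D)^{2e}$. Hence

$$
\operatorname{cum}(G)^2\le(2D)^{4e}(\lambda/k)^e\prod_j\pi_j^2 .
$$

On a given vertex set there are at most $((m_1+1)(m_2+2))^e\le(6D^2)^e$ graphs. Summing $\prod_j\pi_j^2$ over vertex sets gives at most $\Pi\,n^{m_1}W^{m_2}$. Using (9), $W\ge1$ and $W/k\le\delta$,

$$
\frac{n^{m_1}W^{m_2}}{k^e}\le\Big(\frac{nW}{k^2}\Big)^{m_1}\Big(\frac Wk\Big)^{e-2m_1}\le\delta^{e-m_1}\le\delta^{e/2}.
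$$

There are at most $(e+1)^2\le4^e$ pairs $(m_1,m_2)$. So the graphs with $e$ edges contribute at most $\Pi\varepsilon_D^e$ in total. Summing over $e\ge1$ proves the lemma. ∎

*Proof of Theorem 2.2.* Choose $\epsilon>0$ with $\beta_1+\psi(\beta_2)+2\epsilon<1-\gamma\alpha$, and define $\mu'$ by (4).

(a) Let $c<\min\{\epsilon^2/4,\alpha\}$ and $h=p^{-c}/2$. By Markov's inequality, $\|\mu-\mu'\|\le h^2$ w.h.p. Lemma A.5 then gives the adversary and the coupling. The test samples can be coupled as well, because their laws are within total variation distance $\|\mu-\mu'\|$.

(b) Condition on $(\mathcal D_1,\mathcal D_2)$. The likelihood factorizes over coordinates, so the $\theta_j$ remain independent, and so do the $\theta_j'$. Let $\pi_j=\Pr(\theta_j'\ne0\mid\mathcal D_1,\mathcal D_2)$.

The attack caps the public likelihood ratio of every surviving coordinate. Indeed, since $\beta_1<1$, for $\sigma=\pm1$ and $\sigma z\le t_*$,

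$$
e^{\tau_1\sigma z-\tau_1^2/2}\le e^{\tau_1^2/2+\tau_1\epsilon\sqrt{2\log p}}\le p^{\beta_1+2\epsilon}. \tag{10}
$$

Apply Bayes' rule, keeping only the term $\theta_j=0$ in the denominator. This gives

$$
\pi_j\le\min\Big\{1,\ \frac{2k}p\,p^{\beta_1+2\epsilon}\Lambda_{\tau_2}(z_j^{(2)})\Big\}.
$$

Also, $\mathbb E\pi_j^2=\mathbb E[\pi_j\mathbf 1\{\theta_j'\ne0\}]\le\frac kp\mathbb E[\pi_j\mid\theta_j\ne0]$. Since $n/k\asymp p^g$, Lemma A.4 yields

$$
\frac n{k^2}\,\mathbb E\sum_j\pi_j^2=O\Big(p^{\,r\,[\,g/r+(1+r)\beta_2+\alpha-1+\beta_1+2\epsilon\,]}\Big).
$$

Take $r=1$ if $\beta_2\le g$, and $r=\sqrt{g/\beta_2}$ otherwise. In both cases $g/r+(1+r)\beta_2=g+\psi(\beta_2)$. The bracket therefore equals $\beta_1+\psi(\beta_2)+2\epsilon-(1-\gamma\alpha)$, which is negative.

By Markov's inequality, there is $c_0\in(0,(2-\gamma)\alpha)$ such that the event

$$
\mathcal G=\Big\{\sum_j\pi_j^2\le W\Big\},\qquad W=p^{-c_0}k^2/n,
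$$

holds w.h.p. Note that $1\le W=o(k)$ for large $p$. Decrease $c$ so that $12c<c_0$. On $\mathcal G$, Lemma B.1 applies conditionally on the labeled data, with $D=\lfloor p^c\rfloor$ and $\varepsilon_D\to0$.

According to the choice of $U$, let $U'$ be $\mu'$, the off-diagonal part of $\mu'\mu'^\top$, or $y_0$. On $\mathcal G$, the sum of $\mathrm{Corr}_D^2$ over the entries of $U'$ is at most $2a^2W$, $2a^4W^2$ or $2\varepsilon_D$, respectively. All three tend to zero. Cauchy–Schwarz, first over entries and then over the labeled data, gives

$$
\mathbb E[\langle f,U'\rangle\mathbf 1_{\mathcal G}]\le o(1)(\mathbb E\|f\|^2)^{1/2}.
$$

Finally, $\|U-U'\mathbf 1_{\mathcal G}\|\to0$ in probability. This uses $\|\mu-\mu'\|\to0$, and the fact that the diagonal of $\mu'\mu'^\top$ has norm at most $a\|\mu\|$. The convergence also holds in $L^2$, because every moment of $\|\mu\|$ is bounded uniformly in $p$. One more application of Cauchy–Schwarz proves (b). ∎

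### B.3 Proof of Theorem 2.3

(a) We use the formula of Kunisky et al. (2022) for additive Gaussian noise. With tildes denoting independent copies, and $y\in\{\pm1\}^{2n}$ the hidden labels,

$$
\|\mathcal L^{\le D}\|^2=\sum_{m\le D}\frac1{m!}\,\mathbb E\langle y,\tilde y\rangle^m\ \mathbb E\langle\mu^*,\tilde\mu^*\rangle^m .
$$

Odd terms vanish, and $\mathbb E\langle y,\tilde y\rangle^{2l}\le(2l)!\,(2n)^l$.

Write $\langle\mu^*,\tilde\mu^*\rangle=a^2\sum_jV_j$, where $V_j=(b_j-\varrho)(\tilde b_j-\varrho)$. These variables are independent and centered, with $|V_j|\le1$ and $\mathbb EV_j^2\le\varrho^2$. In the expansion of the $2l$-th moment, only partitions without singletons contribute. Hence

$$
\mathbb E\Big(\sum_jV_j\Big)^{2l}\le(2l)^{2l}\max\{1,d\varrho^2\}^l .
$$

It follows that

$$
\|\mathcal L^{\le D}\|^2\le\sum_{l\ge0}\Big(2\lambda^2D^2\max\Big\{\frac n{k^2},\frac{4n}d\Big\}\Big)^l .
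$$

Both $n/k^2$ and $n/d$ are polynomially small, so the sum is $1+o(1)$ for small $c$.

(b) Write $z=z^{(1)}$ and $\tau=\tau_1$, and use (4) with $\epsilon=(1-\beta_1-\phi)/3$. We show that, after the attack, the public scores can be simulated from a signed list of candidate variables.

*Decomposing the prior.* Let $\varsigma=\Phi^c(\epsilon\sqrt{2\log p})$ and $\chi=(1-\varsigma)d/(2p)$. Define the law of a *listed* coordinate by

$$
(\theta_j,z_j)=(\sigma_jb_j,\ \sigma_jZ_j).
$$

Here $\sigma_j$ is a uniform sign, $b_j\sim\mathrm{Bernoulli}(\varrho)$, and $Z_j$ is $\mathcal N(\tau,1)$ conditioned on $Z_j\le t_*$, all independent.

Compare $\chi$ times this law with the law of $(\theta_j,z_j)$ under the prior of Section 2.2.

- On $\theta_j=\pm1$, its density is $\frac k{2p}\varphi(z_j\mp\tau)\mathbf 1\{\pm z_j\le t_*\}$. This is exactly the part of the prior law on which $\theta_j'\ne0$.
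- On $\theta_j=0$, by (10), its density is at most $\frac d{2p}p^{\beta_1+2\epsilon}\varphi(z_j)\le\frac12\varphi(z_j)$. This is below the prior density $(1-k/p)\varphi(z_j)$.

The prior law is therefore a mixture of the listed law, with weight $\chi$, and an explicit *unlisted* law under which $\theta_j'=0$. The latter can be sampled by rejection from the prior law, with acceptance probability $1-\chi$.

*The test.* Given $2n$ samples in $\mathbb R^d$, proceed as follows.

1. List each $j\in[p]$ independently with probability $\chi$. If more than $d$ coordinates are listed, output $\mathbb Q$. This has probability $o(1)$.
2. Draw $(\sigma_j,Z_j)$ for the listed coordinates, and $(\theta_j,z_j)$ from the unlisted law for the others. This determines $z$ without knowledge of any $b_j$.
3. Generate $L_1$ labeled samples with uniform labels $y_i$ and $y_ix_i=z/\sqrt{L_1}+\xi_i-\bar\xi$. Here the $\xi_i$ are fresh standard Gaussian vectors and $\bar\xi$ is their mean. This is the conditional law of $\mathcal D_1$ given $z$, for every $\mu$.
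4. Map each input sample to $\mathbb R^p$. If $j$ is the $l$-th listed coordinate, entry $j$ is $\sigma_j$ times the $l$-th input entry. All other entries are fresh standard Gaussians.
5. Run the algorithm on the labeled samples and the first $n$ mapped samples. Normalize its output $\hat u$, using a fixed unit vector if it fails or exceeds its time bound.
6. Output $\mathbb P$ if the average of $\langle\hat u,x\rangle^2$ over the other $n$ mapped samples exceeds $1+c'^2/2$, and $\mathbb Q$ otherwise.

*Analysis.* Under $\mathbb Q$, the last $n$ samples are standard Gaussian and independent of $\hat u$. The average thus tends to $1$ in probability.

Under $\mathbb P$, assign to the listed coordinates the Bernoulli variables hidden in (5). Up to the exceptional event in step 1, $(\mu,\mathcal D_1)$ then has its prior law. The mapped samples are drawn from $P_{\mu''}$, where

$$
\mu_j''=\mu_j'-a\varrho\,\sigma_j\mathbf 1\{j\text{ is listed}\},\qquad\|\mu''-\mu'\|^2\le4\lambda k/d .
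$$

For small $c$, w.h.p. $\|\mu''-\mu\|\le(p^{-c}/2)^2$.

An adversary who sees $(\mu,\mathcal D_1)$ can draw the list and its signs from their conditional law, form $\mu''$, and apply Lemma A.5. The algorithm's input, jointly with $\mu$, is thus within total variation distance $o(1)$ of a legitimate poisoned instance.

Hence w.h.p. $\Phi^c(\langle\hat u,\mu\rangle)\le\frac12-c'$, which implies $\langle\hat u,\mu\rangle\ge c'$. The average in step 6 is then w.h.p. equal to $1+\langle\hat u,\mu''\rangle^2+o(1)\ge1+c'^2-o(1)$. ∎

## Appendix C. SSL Algorithm

### C.1 Proof of Theorem 3.1

By Lemma A.3(a), it suffices to bound $\|\hat\mu-\mu\|$. Let $\nu=\mu|_T$.

**Screening.** A support coordinate is omitted from $T$ with probability at most $\Phi^c((\log p)^{1/4})=o(1)$. Any other coordinate is retained with probability at most $p^{-\beta_1+o(1)}$. By Markov's inequality, w.h.p.

$$
|T\setminus S|\le p^{1-\beta_1+o(1)},\qquad\|\nu-\mu\|=o(1). \tag{11}
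$$

The set $T$ is independent of the clean unlabeled data. From here on we work in $\mathbb R^T$, where $\Sigma=I+\nu\nu^\top$, on the events of (11) and Lemma A.1.

**The case $\beta_1>1-\gamma\alpha$.** Here $|T|=o(n)$, so Lemma A.1 holds with Euclidean norms. By its part (b), the pair $M=\nu\nu^\top$, $\omega=\mathbf 1_{B^c}$ is feasible. The minimizer thus has $\operatorname{tr}M\le\|\nu\|^2$. By part (d),

$$
(1-\zeta)I+\nu\nu^\top\preceq\Sigma_\omega\preceq(1+\eta)I+M .
$$

Lemma A.2, with $\delta=2\zeta$, shows that one of $\pm v$ is within $8\zeta/\|\nu\|+o(1)\le12\zeta/\sqrt\lambda$ of $\mu$. By Lemma A.3(b), the algorithm returns that one.

In the rest of the proof $\beta_1\le1-\gamma\alpha$, and hence $\beta_2>0$. By Lemma A.1(a), program (7) is feasible, with $\omega=\mathbf 1_{B^c}$ and $A=\Sigma^\circ-I$. Let $(\omega,A)$ be the solution found by the algorithm.

**The set $K$ contains $\nu$.** This is the only step that uses secrecy. Condition on $\mathcal D_1$ and on the clean and poisoned unlabeled data. Then $T$, $\nu$ and $A$ are fixed, while $z^{(2)}$ still has the law (3). The entries of $w$ are independent, and $\mathbb Ew=\nu$ by the choice of $q$.

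Since $\tau_2\to\infty$, we have $q=p^{-\kappa^2+o(1)}$. For large $p$, the probability that $w_j\ne0$ is at most $2q$ if $j\in S$, and at most $p^{-(\sqrt{\beta_2}+\kappa)^2+o(1)}$ otherwise. By (11),

$$
\frac kn\,\mathbb E\|w\|^2\le p^{\kappa^2-g+o(1)}+p^{\,1-\gamma\alpha-\beta_1-(\sqrt{\beta_2}+\kappa)^2+2\kappa^2+o(1)} .
$$

Both exponents are negative, by $\kappa^2<g$ and (6).

Each entry of $\sqrt k\,A(w-\nu)$ is a sum of independent centered variables. By (7), their total variance is at most $\frac kn\mathbb E\|w\|^2\log^2p$, and each is bounded by $2\sqrt\lambda\log p/(q\sqrt n)$. The latter bound is also polynomially small, since $\kappa^2<g<\gamma\alpha/2$. So both quantities are at most $p^{-c}$, for some $c>0$. Bernstein's inequality and a union bound give

$$
\Pr\Big(\|A(w-\nu)\|_\infty>\frac1{\sqrt k\log p}\Big)\le2p\exp\Big(-\frac{p^c}{4\log^2p}\Big)\to0 .
$$

The other two constraints defining $K$ hold because $\mu\in\mathcal M$. Thus $\nu\in K$ w.h.p. The remaining argument is deterministic.

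**Poisoned samples have little influence within $K$.** Let $v\in K$ and $\Delta=v-\nu$. Then $\|v\|^2\le2\lambda$ and $\|\Delta\|_1\le4\sqrt{\lambda k}$. In particular, $\|v\|_*=\|v\|+o(1)$ and $\|\Delta\|_*=\|\Delta\|+o(1)$. Here and below, the $o(1)$ terms are uniform over $K$.

Since both $v$ and $\nu$ lie in $K$,

$$
\Delta^\top A\Delta\le\|\Delta\|_1\|A\Delta\|_\infty\le\frac{8\sqrt\lambda}{\log p}.
$$

By (7), it follows that $\Delta^\top\Sigma_\omega\Delta\le\|\Delta\|^2+o(1)$. On the other hand, Lemma A.1(d) gives

$$
\Delta^\top\Sigma_\omega\Delta\ge\Delta^\top\Sigma_\omega^B\Delta+(1-\zeta)\|\Delta\|^2+\langle\nu,\Delta\rangle^2-o(1).
$$

Combining the two bounds,

$$
\langle\nu,\Delta\rangle^2+\Delta^\top\Sigma_\omega^B\Delta\le\zeta\|\Delta\|^2+o(1)\qquad\text{for all }\Delta\in K-\nu . \tag{12}
$$

Both terms on the left are nonnegative.

**The initial estimate.** Let $\Delta_0=v_0-\nu$. As $v_0$ is the projection of the origin onto $K$, we have $\langle v_0,\Delta_0\rangle\le0$. By (12),

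$$
\|\Delta_0\|^2\le-\langle\nu,\Delta_0\rangle\le\sqrt\zeta\,\|\Delta_0\|+o(1).
$$

For large $p$, using $\zeta\le\lambda/256$ and $\|\nu\|^2\ge\lambda/2-o(1)$, we obtain

$$
\|\Delta_0\|\le2\sqrt\zeta,\qquad\|v_0\|\ge\sqrt\lambda/2 . \tag{13}
$$

**The refinement.** Let $J$ be the set of indices trimmed in Step IV. It contains at least $\eta n\ge|B|$ clean samples. Each of them has a projection on $v_0$ at least as large in absolute value as that of any sample outside $J$. By Lemma A.1(c),

$$
v_0^\top\Sigma_{\omega'}^Bv_0\le\frac1n\sum_{i\in J\setminus B}\langle x_i^\circ,v_0\rangle^2\le\zeta\|v_0\|^2+o(1).
$$

Let $\Delta\in K-\nu$. Since $0\preceq\Sigma_{\omega'}^B\preceq\Sigma_\omega^B$, Cauchy–Schwarz and (12) give

$$
|\Delta^\top\Sigma_{\omega'}^Bv_0|\le\zeta\|\Delta\|\|v_0\|+o(1).
$$

For large $p$ we have $\sum_i(1-\omega_i')\le4\eta n$, so Lemma A.1(d) applies to $\omega'$. Therefore

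$$
|\Delta^\top(\Sigma_{\omega'}-I-\nu\nu^\top)v_0|\le2\zeta\|\Delta\|\|v_0\|+o(1). \tag{14}
$$

By the definition of $m$,

$$
\langle m-\nu,\Delta\rangle=\frac{\Delta^\top(\Sigma_{\omega'}-I-\nu\nu^\top)v_0}{\|v_0\|^2}-\frac{\langle\Delta_0,v_0\rangle}{\|v_0\|^2}\,\langle\nu,\Delta\rangle .
$$

By (12)–(14), each term on the right is at most $2\zeta\|\Delta\|/\|v_0\|+o(1)$ in absolute value. Hence

$$
|\langle m-\nu,\Delta\rangle|\le\frac{8\zeta}{\sqrt\lambda}\|\Delta\|+o(1)\qquad\text{for all }\Delta\in K-\nu . \tag{15}
$$

Finally, $\hat\mu$ is the projection of $m$ onto the convex set $K$, which contains $\nu$. So $\|\hat\mu-\nu\|^2\le\langle m-\nu,\hat\mu-\nu\rangle$. Together with (15) and (11), this gives, for large $p$,

$$
\|\hat\mu-\mu\|\le\frac{8\zeta}{\sqrt\lambda}+o(1)\le\frac{9C_0}{\sqrt\lambda}\,\eta\log\frac1\eta .\qquad∎
$$
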